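# Polynomial convergence of primal-dual algorithms based on bilinear centrality equations with uniformly well-defined Newton directions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monteiro and Tsuchiya proved that the short-step and predictor-corrector algorithms for second-order cone programming (SOCP) with $n$ cones need $O(\sqrt n\log\varepsilon^{-1})$ iterations with any direction of the Monteiro-Zhang (MZ) family. We extend their theorem to arbitrary square systems of bilinear centrality equations, on any cone with a $\vartheta$-logarithmically homogeneous self-concordant barrier. The only hypothesis on the equations is that the Newton direction *exists*, for every constraint matrix, in a 2-norm neighborhood of some opening $\rho\in(0,1]$. Both algorithms, started at a feasible point close enough to the central path, then need $O(\rho^{-1}\sqrt\vartheta\log\varepsilon^{-1})$ iterations.

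The hypothesis is equivalent to an eigenvalue condition on the coefficient matrices, and it can be met exactly on homogeneous cones. For the standard barrier of such a cone, real eigenvalues guarantee $\rho\ge1/\sqrt2$. This covers the MZ family on every symmetric cone, including the exceptional one. For the same barrier, our bound has the best possible order for every system, among short-step algorithms that preserve their neighborhood for all data. For SOCP we obtain the bound $\lceil16\sqrt n\log\varepsilon^{-1}\rceil$ for all equations $x\circ s+C(x\wedge s)=\mu e$ with $\|C\|\le1$, a family that contains the MZ family.

**Key words.** second-order cone programming – homogeneous cones – interior-point methods – bilinear equations – polynomial complexity – Newton method

## 1. Introduction

A cone program asks for the minimum of a linear function on an affine section of a convex cone. Primal-dual algorithms for such problems usually apply Newton's method to bilinear equations for the central path. In linear programming (LP) there is essentially one choice of equations. In SOCP and semidefinite programming (SDP) there are many, and they give different search directions. This paper determines which choices give polynomial versions of the short-step algorithm [10, 14], and proves the same iteration bound for the predictor-corrector algorithm [12].

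Nesterov and Todd [19] analyzed one direction on all symmetric cones. The MZ family [16] consists of the Alizadeh-Haeberly-Overton (AHO) direction [1] and its rescalings by automorphisms of the cone. Polynomial convergence for the whole family was proved by Monteiro [13] for SDP and by Monteiro and Tsuchiya [15] for SOCP. An infeasible-start version of the latter result appears in [2].

Schmieta and Alizadeh [20] treated the whole MZ family on the symmetric cones derived from associative algebras. This leaves out the exceptional cone. Their later analysis [21] covers all symmetric cones for the commutative subfamily. Beyond symmetric cones, Chua [3] gave polynomial primal-dual algorithms for homogeneous cones using T-algebras, and Myklebust and Tunçel [17] treated general cones using specially constructed metrics. Each of these analyses relies on the particular form of its directions.

Here we allow any square bilinear system $B(x,s)=\nu d$ satisfied by the central pairs of a barrier with parameter $\vartheta$. Let $\rho(B)\le1$ be the opening of the largest neighborhood in which its Newton direction exists for every constraint matrix. We prove the following.

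1. If $\rho(B)>0$, both algorithms need at most $\lceil88\,\rho(B)^{-1}\sqrt\vartheta\log\varepsilon^{-1}\rceil$ iterations from a feasible point in the neighborhood of opening $\rho(B)/88$. The system may change at every step, subject to a common lower bound on $\rho(B)$ (Corollary 1).
2. The condition $\rho(B)>0$ is equivalent to a condition on eigenvalues that does not involve the iterates (Theorem 2).
3. Systems with $\rho(B)>0$ exist only on homogeneous cones. With the standard barrier of a homogeneous cone of rank $r$, systems whose coefficient matrices have real eigenvalues exist, and all of them give $O(\sqrt r\log\varepsilon^{-1})$ iterations. They include the MZ family on every symmetric cone (Theorem 5 and Corollary 2).
4. For SOCP, the $O(\sqrt n\log\varepsilon^{-1})$ bound holds for an explicit family parametrized by a unit ball of matrices. The radius of this ball cannot be increased (Theorem 6).
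5. For the standard barrier and every system $B$, a short-step algorithm that preserves its neighborhood for all data needs $\Omega(\rho(B)^{-1}\sqrt r\log\varepsilon^{-1})$ iterations (Theorem 7).

Thus we do not lower the order $\sqrt n\log\varepsilon^{-1}$ of [15], and by item 5 no bilinear system lowers it for such short-step algorithms. The improvement lies in the class of cones and directions, which becomes the largest possible for bilinear equations. Wide neighborhoods are not considered.

The central step in [13, 15] is an explicit estimate of an error term that is linear in the step size. We derive a substitute from the existence of the direction alone. Each coefficient matrix $L$ of $B$ generates isometries of the barrier metric, and existence of the direction bounds the second derivative $L^2x$ of their orbits. For isometries this controls the variation of the length of $Lx$ in *every* direction, and hence the operator norm of $L$.

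Section 2 introduces the problem, the bilinear systems and three constants attached to them. Section 3 compares these constants and analyzes one Newton step. Section 4 treats the two algorithms. Section 5 contains the applications and the lower bound.

### 1.1. Notation and terminology

We write $\|\cdot\|$ for the Euclidean norm and its operator norm, and $\|\cdot\|_F$ for the Frobenius norm. An automorphism of a cone is a nonsingular linear map of the cone onto itself. A cone is homogeneous if its automorphisms act transitively on its interior. We use the convention $1/\infty=0$.

## 2. The cone program and preliminary discussion

This section fixes the problem and the neighborhoods, and defines the search directions to be studied.

### 2.1. The cone program and the neighborhoods of the central path

Let $\mathcal K\subset\Re^N$ be a closed pointed convex cone with nonempty interior $\mathcal K^0$ and dual cone $\mathcal K^*$. Fix an integer $m$ with $1\le m\le N-1$. We consider

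$$
\text{(P)}\quad\min\{c^Tx: Ax=b,\ x\in\mathcal K\},\qquad
\text{(D)}\quad\max\{b^Ty: A^Ty+s=c,\ s\in\mathcal K^*\},
$$

where $A\in\Re^{m\times N}$ always has rank $m$.

Let $F$ be a $\vartheta$-logarithmically homogeneous self-concordant barrier for $\mathcal K$. For $x\in\mathcal K^0$ put $(u,v)_x\equiv u^TF''(x)v$. Let $\|\cdot\|_x$ denote the associated norm and operator norm, and $\|\cdot\|_x^*$ the dual norm. We use these standard facts.

**Proposition 1** (Chapter 2 of [18]). *We have $\vartheta\ge1$. For $x\in\mathcal K^0$, the matrix $F''(x)$ is positive definite and:*

*a) $F''(x)x=-F'(x)$ and $\|x\|_x^2=\vartheta$;*

*b) $|F'''(x)[u,v,w]|\le2\|u\|_x\|v\|_x\|w\|_x$;*

*c) if $t=\|u\|_x<1$, then $x+u\in\mathcal K^0$,*
$$
(1-t)\|v\|_x\le\|v\|_{x+u}\le\frac{\|v\|_x}{1-t},\qquad
\|F'(x+u)-F'(x)-F''(x)u\|_x^*\le\frac{t^2}{1-t};
$$

*d) if $\|s+F'(x)\|_x^*<1$, then $s\in\operatorname{int}\mathcal K^*$; consequently $\|v\|_x\le(v,x)_x$ for all $v\in\mathcal K$.*

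The central path consists of the feasible points with $s=-\nu F'(x)$, $\nu>0$. For $\gamma\in(0,1)$ define

$$
\delta(x,s,\nu)\equiv\|s/\nu+F'(x)\|_x^*,
$$
$$
\mathcal N(\gamma)\equiv\{(x,s,y,\nu): Ax=b,\ A^Ty+s=c,\ x\in\mathcal K^0,\ \nu>0,\ \delta(x,s,\nu)\le\gamma\}.
$$

By Proposition 1, the points of $\mathcal N(\gamma)$ are strictly feasible and satisfy

$$
(1-\gamma)\vartheta\nu\le x^Ts\le(1+\gamma)\vartheta\nu. \tag{1}
$$

So reducing $\nu$ amounts to reducing the duality gap.

### 2.2. Bilinear systems and the Newton direction

A *bilinear system* is a bilinear map $B:\Re^N\times\Re^N\to\Re^N$, with linearly independent components, such that $B(x,-F'(x))$ equals a constant vector $d$ on $\mathcal K^0$. The central path then satisfies $B(x,s)=\nu d$. At a feasible point, the Newton direction for the target $\sigma\nu$ solves

$$
B(\Delta x,s)+B(x,\Delta s)=\sigma\nu d-B(x,s), \tag{2a}
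$$
$$
A\Delta x=0,\qquad A^T\Delta y+\Delta s=0. \tag{2b}
$$

The *coefficient matrices* $L_z$, $z\in\Re^N$, of $B$ are defined by

$$
z^TB(x,s)=s^TL_zx.
$$

The linear map $z\mapsto L_z$ is injective. Two systems are *equivalent* if they have the same set of coefficient matrices, in which case they give the same directions. We call $B$ *nondegenerate* if $z\mapsto L_zx$ is bijective for every $x\in\mathcal K^0$.

For example, let $\mathcal K$ be the cone of squares of a Euclidean Jordan algebra with unit $e$, in coordinates orthonormal for the trace inner product [4]. Take $F=-\log\det$. The MZ family is given by

$$
B(x,s)=(G^Tx)\circ(G^{-1}s),\qquad d=e, \tag{3}
$$

where $G$ is an automorphism of $\mathcal K$. Its coefficient matrices are $G^{-T}\mathbf{mat}(z)G^T$, where $\mathbf{mat}(z)$ is the symmetric matrix of the map $u\mapsto z\circ u$.

### 2.3. Scaling and three constants

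Let $\mathcal G$ be the group of automorphisms $g$ of $\mathcal K$ for which $F(gx)-F(x)$ is constant. They satisfy

$$
g^TF'(gx)=F'(x),\qquad\|gu\|_{gx}=\|u\|_x. \tag{4}
$$

Call a matrix $L$ a *generator* if $F'(x)^TLx$ is constant on $\mathcal K^0$. The generators form a linear space, which by (4) is invariant under conjugation by $\mathcal G$. All coefficient matrices of a bilinear system are generators.

We attach three constants to $B$.

- The *existence radius* $\rho(B)$ is the largest $\rho\in[0,1]$ such that (2) is nonsingular for every $A$ and all $x\in\mathcal K^0$, $s\in\Re^N$, $\nu>0$ with $\delta(x,s,\nu)<\rho$.
- The constant $\tau(B)$ is the least $\tau\ge1$ such that $\|L_zu\|_x\le\tau\|L_zx\|_x\|u\|_x$ for all $z,u$ and all $x\in\mathcal K^0$.
- The constant $\kappa(B)$ is the least $\kappa\ge1$ such that $\max|\lambda|\le\kappa\max|\operatorname{Re}\lambda|$ for every $z$, both maxima being taken over the eigenvalues $\lambda$ of $L_z$.

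The last two are $\infty$ if no such number exists.

*Remark.* A matrix $L$ satisfies $s^TLx=0$ on all complementary pairs of $\mathcal K\times\mathcal K^*$ if and only if $\exp(tL)$ is an automorphism for every $t$; see Gowda and Tao [5]. If $\mathcal G$ contains all automorphisms, as it does for $-\log\det$, such an $L$ is a generator. In that case every way of writing complementarity as $N$ independent bilinear equations is a bilinear system in our sense.

## 3. Technical results

Theorems 1 and 2 compare the three constants. Lemma 4 gives the estimate used for both algorithms.

**Lemma 1.** *Let $L$ be a generator. Then $\exp(tL)\in\mathcal G$ for all $t\in\Re$, and for $x\in\mathcal K^0$,*

$$
(Lu,x)_x=(Lx,u)_x, \tag{5}
$$
$$
(Lu,v)_x+(Lv,u)_x=-F'''(x)[Lx,u,v]. \tag{6}
$$

*Proof.* The function $F(\exp(tL)x)$ is affine in $t$, with slope independent of $x$, as long as its argument stays in $\mathcal K^0$. Since $F$ is a barrier, the argument never reaches the boundary. This proves the first claim.

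Differentiating the constant function $F'(x)^TLx$ along $u$ gives $F'(x)^TLu+(Lx,u)_x=0$. This is (5), by Proposition 1(a). Differentiating the same identity along $v$ gives (6). □

Given $x\in\mathcal K^0$, $s$, $\nu>0$ and a direction, define $\xi,u,v$ by

$$
s=\nu F''(x)(x+\xi),\qquad\Delta x=u,\qquad\Delta s=\nu F''(x)v. \tag{7}
$$

Then $\|\xi\|_x=\delta(x,s,\nu)$. If $B$ is nondegenerate, define the matrix $R_\xi$ by

$$
(L_zx,R_\xi u)_x=(L_zu,\xi)_x\qquad\text{for all }z,u. \tag{8}
$$

It depends linearly on $\xi$. Moreover, $\tau(B)$ is the least $\tau\ge1$ with $\|R_\xi\|_x\le\tau\|\xi\|_x$ for all $x$ and $\xi$.

**Lemma 2.** *a) If $\rho(B)>0$ or $\tau(B)<\infty$, then $B$ is nondegenerate.*

*b) If $B$ is nondegenerate, then (2a) is equivalent to*
$$
u+v+R_\xi u=-\xi-(1-\sigma)x, \tag{9}
$$
*and its homogeneous version is equivalent to $u+v+R_\xi u=0$.*

*c) Equations (2b) imply $(u,v)_x=0$. Conversely, every pair with $(u,v)_x=0$ satisfies (2b) for some $A$ and $\Delta y$.*

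*Proof.* Multiply (2a) by $z^T/\nu$. Using $z^Td=(L_zx,x)_x$ and (5), we obtain

$$
(L_zx,u+v)_x+(L_zu,\xi)_x=-(L_zx,\xi+(1-\sigma)x)_x. \tag{10}
$$

This proves b).

Suppose $L_zx=0$ with $z\ne0$. The left side of (10) then vanishes identically when $\xi=0$, so $\rho(B)=0$. Also $\tau(B)=\infty$, because $L_z\neq0$. This proves a).

Finally, (2b) holds for some $\Delta y$ exactly when $u\in\ker A$ and $v$ is orthogonal to $\ker A$ for $(\cdot,\cdot)_x$. If $(u,v)_x=0$, some subspace of dimension $N-m$ contains $u$ and is orthogonal to $v$, since $1\le N-m\le N-1$. □

The link between existence of directions and monotonicity used in the next lemma is familiar from SDP; see [11].

**Lemma 3.** *If $\rho=\rho(B)>0$, then for all $x\in\mathcal K^0$ and all $w,\xi,z$,*

$$
|(w,R_\xi w)_x|\le\rho^{-1}\|\xi\|_x\|w\|_x^2,\qquad
\|L_z^2x\|_x\le\rho^{-1}\|L_zx\|_x^2. \tag{11}
$$

*Proof.* Suppose the first inequality fails. After multiplying $\xi$ by a real number, we have $\|\xi\|_x<\rho$ and $(w,w+R_\xi w)_x=0$ with $w\ne0$. By Lemma 2, the pair $u=w$, $v=-w-R_\xi w$ solves the homogeneous Newton system for some $A$. This contradicts the definition of $\rho$.

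For the second inequality, take $w=L_zx$, use (8), and maximize over $\|\xi\|_x=1$. □

Lemma 3 controls only the symmetric part of $R_\xi$, whereas the convergence analysis needs the whole matrix. The next theorem closes this gap by applying (11) at nearby points.

**Theorem 1.** *Every bilinear system satisfies $1/\tau(B)\le\rho(B)\le11/\tau(B)$.*

*Proof.* Suppose $\tau(B)<\infty$ and $\|\xi\|_x<1/\tau(B)$. By Lemma 2, a solution of the homogeneous system satisfies

$$
\|u\|_x^2=-(u,R_\xi u)_x\le\tau(B)\|\xi\|_x\|u\|_x^2.
$$

Hence $u=0$, and then $v=0$ and $\Delta y=0$. This proves the first inequality.

Now suppose $\rho=\rho(B)>0$. Fix $z\ne0$ and put $L=L_z$ and $\psi(x)=\|Lx\|_x^2$. By Lemma 2(a), $\psi$ is positive. Using (6) with $v=Lx$, we find

$$
\begin{aligned}
\psi'(x)^Tu&=2(Lu,Lx)_x+F'''(x)[Lx,Lx,u]\\
&=-2(L^2x,u)_x-F'''(x)[Lx,Lx,u].
\end{aligned}
$$

Put $a=1+1/\rho$. By (11) and Proposition 1(b),

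$$
|\psi'(x)^Tu|\le2a\,\psi(x)\|u\|_x\qquad\text{for all }x\in\mathcal K^0\text{ and all }u. \tag{12}
$$

Let $\|u\|_x=1$ and $0<t<1$. Since $\|u\|_{x\pm tu}\le1/(1-t)$, integrating (12) gives $\psi(x\pm tu)\le(1-t)^{-2a}\psi(x)$. By Proposition 1(c),

$$
\|L(x\pm tu)\|_x\le(1-t)^{-a-1}\|Lx\|_x.
$$

Take $t=1/(a+2)$. Then $(1-t)^{-a-1}=(1+\frac1{a+1})^{a+1}<2.72$. Since $2tLu=L(x+tu)-L(x-tu)$ and $\rho\le1$, we conclude that

$$
\|Lu\|_x\le2.72\,(3+1/\rho)\|Lx\|_x\le(11/\rho)\|Lx\|_x.
$$

Thus $\tau(B)\le11/\rho$. □

The next criterion involves only the coefficient matrices. The triangular truncation estimate in its proof is classical; compare Kahan [9].

**Theorem 2.** *Every bilinear system satisfies*
$$
\kappa(B)/\vartheta\le\tau(B)\le\kappa(B)+2\lceil\log_2N\rceil.
$$
*In particular, $\rho(B)>0$ if and only if $\kappa(B)<\infty$.*

*Proof.* Let $L=L_z$. For the upper bound, assume $\kappa(B)<\infty$, fix $x\in\mathcal K^0$, and let $L^*$ be the adjoint of $L$ for $(\cdot,\cdot)_x$. By (6), $\|L+L^*\|_x\le2\|Lx\|_x$. Hence every eigenvalue of $L$ has $|\operatorname{Re}\lambda|\le\|Lx\|_x$.

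In a complex orthonormal Schur basis write $L=D+U$, with $D$ diagonal and $U$ strictly upper triangular. Then $\|D\|\le\kappa(B)\|Lx\|_x$, and $U$ is the strictly upper triangular part of $L+L^*$.

Split the indices into two halves. This writes $U$ as an off-diagonal block of $L+L^*$ plus the direct sum of the strictly upper triangular parts of two principal submatrices. Induction gives $\|U\|\le\lceil\log_2N\rceil\|L+L^*\|_x$, and the upper bound follows.

For the lower bound, assume $\tau(B)<\infty$, and take $a>\max|\operatorname{Re}\lambda|$ and $h\in\mathcal K^0$. By Lemma 1,

$$
x_\pm\equiv(aI\mp L)^{-1}h=\int_0^\infty\exp(-at)\exp(\pm tL)h\,dt\in\mathcal K^0.
$$

The point $x=x_++x_-$ satisfies $Lx=a(x_+-x_-)$. Proposition 1(d) gives

$$
\|Lx\|_x\le a(x_++x_-,x)_x=a\vartheta.
$$

So every eigenvalue has $|\lambda|\le\|L\|_x\le\tau(B)\vartheta a$. Now let $a$ decrease to $\max|\operatorname{Re}\lambda|$. The last assertion follows from Theorem 1. □

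For a solution of (2), put

$$
Z(\alpha)\equiv(x(\alpha),s(\alpha),y(\alpha),\nu(\alpha))
\equiv(x+\alpha\Delta x,\ s+\alpha\Delta s,\ y+\alpha\Delta y,\ (1-\alpha+\alpha\sigma)\nu).
$$

**Lemma 4.** *Let $\tau(B)\le\tau<\infty$, and suppose that $\delta=\delta(x,s,\nu)<1/\tau$. Let $\alpha,\sigma\in[0,1]$ satisfy $\nu(\alpha)>0$ and*
$$
t\equiv\alpha\tau\,\frac{\delta+(1-\sigma)\sqrt\vartheta}{1-\tau\delta}<1.
$$
*Then (2) has a unique solution, $x(\alpha)\in\mathcal K^0$, and*
$$
\tau\,\delta(x(\alpha),s(\alpha),\nu(\alpha))\le\frac{(1-\alpha)\tau\delta+t^2/2}{(1-\alpha+\alpha\sigma)(1-t)^2}. \tag{13}
$$

*Proof.* Unique solvability follows from Theorem 1. Since $(u,v)_x=0$, equation (9) gives

$$
\|u+v\|_x\le\delta+(1-\sigma)\sqrt\vartheta+\tau\delta\|u+v\|_x.
$$

Therefore $\alpha^2\tau^2(\|u\|_x^2+\|v\|_x^2)\le t^2$. In particular $\alpha\|u\|_x\le t$, so $x(\alpha)\in\mathcal K^0$.

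By bilinearity and (2a),

$$
B(x(\alpha),s(\alpha))-\nu(\alpha)d=(1-\alpha)(B(x,s)-\nu d)+\alpha^2B(\Delta x,\Delta s). \tag{14}
$$

Multiply by $z^T$ and write $L=L_z$. Since $z^Td=-F'(x')^TLx'$ at every $x'\in\mathcal K^0$, we get

$$
\begin{aligned}
\big|[s(\alpha)+\nu(\alpha)F'(x(\alpha))]^TLx(\alpha)\big|
&=\nu\,\big|(1-\alpha)(Lx,\xi)_x+\alpha^2(Lu,v)_x\big|\\
&\le\nu\Big[(1-\alpha)\delta+\frac{t^2}{2\tau}\Big]\|Lx\|_x.
\end{aligned}
$$

On the other hand,

$$
\|Lx(\alpha)\|_{x(\alpha)}\ge(1-t)\|Lx+\alpha Lu\|_x\ge(1-t)^2\|Lx\|_x.
$$

By nondegeneracy, $L_zx(\alpha)$ ranges over all of $\Re^N$. The last two estimates therefore give (13). □

## 4. Algorithms and polynomial convergence

Throughout this section, $\gamma\in(0,1/8]$, $\varepsilon\in(0,1)$ and $\tau\equiv1/(8\gamma)$. Let $\mathcal B$ be any nonempty set of bilinear systems with $\tau(B)\le\tau$. We write $Z^k=(x^k,s^k,y^k,\nu_k)$.

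If $I$ is a coefficient matrix of $B$, then (14) shows that the relation $x^Ts=\vartheta\nu$ is preserved by every step. This holds for the MZ family. Hence, for that family in SOCP and $\nu_0=(x^0)^Ts^0/\vartheta$, the algorithms below are those of [15].

### 4.1. Short-step path-following algorithm

**Algorithm-I:**

Let $Z^0\in\mathcal N(\gamma)$, $\sigma=1-\gamma/\sqrt\vartheta$ and $k=0$.

**While** $\nu_k>\varepsilon\nu_0$:

1. Choose any $B\in\mathcal B$ and solve (2) at $Z^k$.
2. Set $Z^{k+1}=Z(1)$ and increase $k$ by one.

**Theorem 3.** *Algorithm-I is well defined, its iterates lie in $\mathcal N(\gamma)$, and it stops after at most $\lceil\gamma^{-1}\sqrt\vartheta\log\varepsilon^{-1}\rceil$ iterations.*

*Proof.* Suppose $Z^k\in\mathcal N(\gamma)$ and apply Lemma 4 with $\alpha=1$. We have $\tau\delta\le1/8$, $\sigma\ge7/8$ and $t\le2/7$. The right side of (13) is at most

$$
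\frac{2/49}{(7/8)(25/49)}=\frac{16}{175}<\frac18.
$$

The linear equations are preserved by (2b), so $Z^{k+1}\in\mathcal N(\gamma)$. Finally, $\nu_k=\sigma^k\nu_0$. □

### 4.2. Predictor-corrector algorithm

**Algorithm-II:**

Let $Z^0\in\mathcal N(\gamma)$ and $k=0$.

**While** $\nu_k>\varepsilon\nu_0$:

1. Choose any $B\in\mathcal B$ and solve (2) at $Z^k$ with $\sigma=0$.
2. Let $\alpha_k$ be the supremum of the $\alpha\in[0,1)$ such that $Z(\alpha')\in\mathcal N(2\gamma)$ for all $\alpha'\in[0,\alpha]$. Put $\widehat Z^k=Z(\alpha_k)$. If $\alpha_k=1$, stop.
3. Choose any $\widehat B\in\mathcal B$ and solve (2) for $\widehat B$ at $\widehat Z^k$ with $\sigma=1$.
4. Let $Z^{k+1}$ be the result of the full step, and increase $k$ by one.

**Theorem 4.** *Algorithm-II is well defined, and:*

*a) $Z^k\in\mathcal N(\gamma)$ and $\alpha_k\ge\gamma/\sqrt\vartheta$ at every iteration;*

*b) if $\alpha_k=1$, then $\widehat Z^k$ gives optimal solutions of (P) and (D);*

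*c) the algorithm stops after at most $\lceil\gamma^{-1}\sqrt\vartheta\log\varepsilon^{-1}\rceil$ iterations.*

*Proof.* Well-definedness, a) and b) follow by induction from the next two lemmas. Since $\nu_{k+1}=(1-\alpha_k)\nu_k$, part c) follows from a). □

**Lemma 5.** *If $Z^k\in\mathcal N(\gamma)$, then $\alpha_k\ge\gamma/\sqrt\vartheta$. If $\alpha_k<1$, then $\widehat Z^k\in\mathcal N(2\gamma)$. Otherwise $\widehat Z^k$ is optimal.*

*Proof.* Let $\alpha\le\gamma/\sqrt\vartheta$. Then $\alpha\le1/8$, and in Lemma 4 we have $t\le9/56<1/6$. The right side of (13) is at most

$$
\Big(\frac18+\frac1{63}\Big)\frac{36}{25}<\frac14.
$$

This proves the first claim.

Suppose $\alpha_k<1$, and fix $h\in\mathcal K^0$. By Proposition 1(d), every point of $\mathcal N(2\gamma)$ satisfies

$$
h^Ts/\nu=(h,x+\xi)_x\ge(1-2\gamma)\|h\|_x.
$$

Hence there is a constant $a$ with $\|h\|_{x(\alpha)}<a$ for $0\le\alpha<\alpha_k$. Proposition 1(c) gives $x(\alpha)-h/a\in\mathcal K$. Therefore $x(\alpha_k)\in\mathcal K^0$, and $\widehat Z^k\in\mathcal N(2\gamma)$ by continuity.

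If $\alpha_k=1$, the limit point is feasible and has zero gap by (1). □

**Lemma 6.** *If $\widehat Z^k\in\mathcal N(2\gamma)$, then $Z^{k+1}\in\mathcal N(\gamma)$.*

*Proof.* Apply Lemma 4 with $\alpha=\sigma=1$. Here $\tau\delta\le1/4$ and $t\le1/3$, so the right side of (13) is at most $(1/18)/(4/9)=1/8$. □

Theorems 1, 3 and 4 together give the main result.

**Corollary 1.** *Let $\rho\in(0,1]$, $\gamma=\rho/88$ and $Z^0\in\mathcal N(\gamma)$. Suppose that each step of Algorithm-I or Algorithm-II uses an arbitrary bilinear system with $\rho(B)\ge\rho$. Then the algorithm is well defined and stops after at most*
$$
\big\lceil88\,\rho^{-1}\sqrt\vartheta\,\log\varepsilon^{-1}\big\rceil
$$
*iterations.*

## 5. The MZ family of directions and its extensions

We now identify the cones to which Corollary 1 applies and give large families with $\tau(B)\le\sqrt2$. We then show that the bound for the short-step algorithm has the right order.

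### 5.1. Homogeneous and symmetric cones

We use the following matrix form of Vinberg's theory [23]. The realization is due to Ishi [8] (see also [6]), and the barrier to Güler and Tunçel [7] (see also [3]).

**Proposition 2.** *A homogeneous cone of rank $r$ is linearly isomorphic to the cone of positive semidefinite matrices in a space $\mathcal Z$ of the following form. Its elements are the symmetric matrices with $r\times r$ blocks such that $X_{ii}=x_{ii}I$ and $X_{ij}\in\mathcal V_{ij}$ for $i>j$. The $\mathcal V_{ij}$ are spaces of real matrices with*
$$
\mathcal V_{ij}\mathcal V_{jk}\subset\mathcal V_{ik},\qquad
\mathcal V_{ik}\mathcal V_{jk}^T\subset\mathcal V_{ij}\quad(i>j>k),\qquad
YY^T=\|Y\|^2I\quad(Y\in\mathcal V_{ij}).
$$
*Let $\mathcal T$ be the algebra of lower block triangular matrices with blocks of the same kind. Its elements with positive diagonal form a group $\mathcal H$, which acts simply transitively on the interior of the cone by $X\mapsto TXT^T$. The function*
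$$
F(TT^T)=-\sum_{i=1}^r\log t_{ii}^2,\qquad T\in\mathcal H,
$$
*is an $r$-logarithmically homogeneous self-concordant barrier.*

We call $F$ the *standard barrier*, and regard $\mathcal H$ as a subgroup of $\mathcal G$. All our notions are invariant under linear changes of coordinates, so we may identify $\Re^N$ with $\mathcal Z$.

For a symmetric cone, the standard barrier is $-\log\det$ up to a constant. Indeed, $-\log\det$ changes by a constant under each automorphism. This constant defines a continuous homomorphism $\mathcal H\to\Re$, which must have the form $-\sum_iw_i\log t_{ii}^2$. Self-concordance on diagonal matrices forces $w_i\ge1$, while homogeneity gives $\sum_iw_i=r$.

The first part of the next proof adapts the classical flag argument for the conjugacy of maximal triangular subgroups [22].

**Lemma 7.** *Let $F$ be the standard barrier of a homogeneous cone, and let $L$ be a generator with real eigenvalues. Then $\|L\|_x\le\sqrt2\,\|Lx\|_x$ for every $x\in\mathcal K^0$.*

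*Proof.* By (4) and transitivity, we may assume $x=I$. For $T\in\mathcal T$ define $L^{(T)}X=TX+XT^T$. This is a generator, because $\exp(tT)\in\mathcal H$. We first reduce to the case $L=L^{(T)}$.

For $T\in\mathcal H$, the $(i,j)$ block of $TXT^T$ is $t_{ii}t_{jj}X_{ij}$ plus terms involving blocks $X_{kl}$ with $k+l<i+j$. Hence $\mathcal H$, and so every $L^{(T)}$, preserves a complete flag $\mathcal F$ of subspaces of $\mathcal Z$.

Since $L$ has real eigenvalues, the Plücker vector of each subspace of $\exp(tL)\mathcal F$ is a finite sum of constant vectors multiplied by functions $t^j\exp(\lambda t)$ with $\lambda$ real. One term dominates as $t\to\infty$. So $\exp(tL)\mathcal F$ converges to a flag $\mathcal F'$. This limit is fixed by every $\exp(tL)$, and is therefore preserved by $L$.

The stabilizer $\mathcal G_I$ of $I$ in $\mathcal G$ is a closed group of isometries of $\|\cdot\|_I$, and so it is compact. Transitivity of $\mathcal H$ gives $\mathcal G=\mathcal G_I\mathcal H$. Thus $\exp(tL)\mathcal F\in\mathcal G_I\mathcal F$ for all $t$, and $\mathcal F'=g\mathcal F$ for some $g\in\mathcal G_I$. Replacing $L$ by $g^{-1}Lg$, we may assume that $L$ preserves $\mathcal F$.

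Choose $T\in\mathcal T$ with $T+T^T=LI$. The generator $L-L^{(T)}$ annihilates $I$, so it is skew-adjoint by (6). It also preserves $\mathcal F$, so its eigenvalues are real. Hence $L=L^{(T)}$.

It remains to estimate $L^{(T)}$. If $I+X=SS^T$ with $S\in\mathcal H$ and $X$ small, then

$$
s_{ii}^2=1+x_{ii}-\sum_{j<i}\|X_{ij}\|^2+O(\|X\|^3).
$$

Expanding $F$ to second order gives $\|X\|_I=|X|$, where

$$
|Y|\equiv\Big(\sum_{i,j}\|Y_{ij}\|^2\Big)^{1/2}.
$$

The norm $|\cdot|$ is defined on all matrices with this block partition. It is invariant under transposition, and submultiplicative by the Cauchy-Schwarz inequality. Since $|T+T^T|^2\ge2|T|^2$, we obtain

$$
\|LX\|_I\le2|T|\,|X|\le\sqrt2\,|T+T^T|\,|X|=\sqrt2\,\|LI\|_I\|X\|_I.\qquad\square
$$

**Theorem 5.** *a) If some barrier for $\mathcal K$ admits a bilinear system with $\rho(B)>0$, then $\mathcal K$ is homogeneous.*

*b) Let $\mathcal K$ be homogeneous, with its standard barrier. Then there are bilinear systems all of whose coefficient matrices have real eigenvalues. Every such system satisfies $\tau(B)\le\sqrt2$ and $\rho(B)\ge1/\sqrt2$.*

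*Proof.* a) By Lemma 2(a), the map $z\mapsto\exp(L_z)x$ has a nonsingular derivative at $z=0$. By Lemma 1, every orbit of $\mathcal G$ in $\mathcal K^0$ is therefore open. Since $\mathcal K^0$ is connected, there is only one orbit.

b) The generators $L^{(T)}$, $T\in\mathcal T$, form an $N$-dimensional space and preserve a complete flag. They are thus the coefficient matrices of a system of the required kind. The bounds follow from Lemma 7 and Theorem 1. □

**Corollary 2.** *Let $\mathcal K$ be homogeneous of rank $r$, with its standard barrier, and let $\gamma=1/(8\sqrt2)$. If all systems used have coefficient matrices with real eigenvalues, then Algorithm-I and Algorithm-II stop after at most $\lceil8\sqrt{2r}\log\varepsilon^{-1}\rceil$ iterations. In particular, this holds for the whole MZ family on every symmetric cone.*

*Proof.* Apply Theorems 3–5. The coefficient matrices of (3) are similar to symmetric matrices. □

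*Example.* Consider the cone of positive semidefinite matrices $X$ of the form below, and the maps $X\mapsto TX+XT^T$:

$$
X=\begin{pmatrix}tI_q&Y^T\\ Y&U\end{pmatrix},\qquad
T=\begin{pmatrix}aI_q&0\\ V&W\end{pmatrix},\qquad U,W\text{ symmetric of order }p.
$$

This cone has rank $p+1$, and its standard barrier is $-\log t-\log\det(U-YY^T/t)$. Congruence by $\exp(T)$ changes the barrier by the constant $-2a-2\operatorname{tr}W$, so these maps are generators. Their eigenvalues are sums of eigenvalues of $T$, and hence real. They define an analogue of the AHO direction with iteration bound $O(\sqrt p\log\varepsilon^{-1})$, independent of $q$.

### 5.2. Second-order cones

Let $\mathcal K$ be the product of $n$ cones $\{x_i=(x_{i0},\bar x_i)\in\Re^{k_i}: x_{i0}\ge\|\bar x_i\|\}$, with $k_i\ge2$. Put $J=\operatorname{diag}(1,-I)$ and $F(x)=-\sum_i\log(x_i^TJx_i)$, so that $\vartheta=2n$. The Jordan product has blocks

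$$
x_i\circ s_i=(x_i^Ts_i,\ x_{i0}\bar s_i+s_{i0}\bar x_i),
$$

and its unit $e$ has blocks $(1,0)$. With $\mu=x^Ts/n$, the distance $d_2(x,s)$ of [15] equals $\mu\,\delta(x,s,\mu/2)$.

Let $x\wedge s$ be the vector of all numbers $x_{ij}s_{il}-x_{il}s_{ij}$, for $1\le i\le n$ and $1\le j<l\le k_i-1$. For a matrix $C$ of the appropriate size, define

$$
B_C(x,s)\equiv x\circ s+C(x\wedge s).
$$

This is a bilinear system with $d=2e$. The choice $C=0$ gives the AHO direction. Other choices may couple different cones.

**Theorem 6.** *For this cone and barrier:*

*a) every system with $\rho(B)>0$ is equivalent to $B_C$ for exactly one $C$;*

*b) if $\|C\|\le1$, then $\tau(B_C)\le\sqrt2$; with such systems and $\gamma=1/(8\sqrt2)$, both algorithms stop after at most $\lceil16\sqrt n\log\varepsilon^{-1}\rceil$ iterations;*

*c) every MZ system is equivalent to some $B_C$ with $\|C\|\le1$;*

*d) for one cone of dimension three, there are matrices $C$ of norm arbitrarily close to one such that $\rho(B_C)=0$.*

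*Proof.* A matrix $L$ is a generator exactly when $\sum_ix_i^TJ(Lx)_i/(x_i^TJx_i)$ is constant. Rescaling the $x_i$ independently shows that $L$ must be block diagonal, and then each summand must be constant. So the generators are the matrices with diagonal blocks

$$
a_{i0}I+M_i,\qquad M_i=\begin{pmatrix}0&\bar a_i^T\\ \bar a_i&W_i\end{pmatrix},\qquad W_i^T=-W_i.
$$

Let $w_i$ list the entries of $W_i$ below the diagonal, in the order used for $x\wedge s$. Put $a=(a_1,\dots,a_n)$ and $w=(w_1,\dots,w_n)$. Then

$$
Le=a,\qquad s^TLx=a^T(x\circ s)+w^T(x\wedge s).
$$

The coefficient matrices of $B_C$ are those with $w=C^Ta$. If $\rho(B)>0$, then $L\mapsto Le$ is bijective on the coefficient matrices of $B$, so $w$ is a linear function of $a$. This proves a).

The quantity

$$
Q(L)\equiv\sum_i\Big(a_{i0}^2+\tfrac12\operatorname{tr}M_i^2\Big)=\|a\|^2-\|w\|^2
$$

depends only on the eigenvalues of the blocks of $L$. It is therefore invariant under conjugation by block diagonal elements of $\mathcal G$. These elements act transitively on $\mathcal K^0$ (Proposition 1 of [15]).

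Let $\|C\|\le1$, so that $Q\ge0$ on the coefficient matrices of $B_C$. By (4), it suffices to show $\|L\|_e\le\sqrt2\|Le\|_e$ for every generator with $Q(L)\ge0$. Since $JM_i$ is skew-symmetric,

$$
\|M_i\|^2=\|JM_i\|^2\le\tfrac12\|JM_i\|_F^2=\|\bar a_i\|^2+\|w_i\|^2.
$$

Using $F''(e)=2I$, we conclude that

$$
\|L\|_e\le\max_i\big(|a_{i0}|+\|M_i\|\big)\le\sqrt2\,\big(\|a\|^2+\|w\|^2\big)^{1/2}\le2\|a\|=\sqrt2\,\|Le\|_e.
$$

Together with Theorems 3 and 4, this proves b).

The scalings of the MZ family in [15] are block diagonal, so $Q(L_z)=Q(\mathbf{mat}(z))=\|z\|^2\ge0$. By Theorem 5 and a), the system is equivalent to some $B_C$. The inequality $Q\ge0$ says that $\|C^Ta\|\le\|a\|$ for all $a$. This proves c).

For d), take $C=(\eta,1,0)^T$ with $\eta>0$, and $z=(1,t,0)$ with $t>0$. The eigenvalues of $L_z$ are $1$ and $1\pm\mathrm i\sqrt{\eta^2+2\eta t}$. Letting $t\to\infty$ shows that $\kappa(B_C)=\infty$, and so $\rho(B_C)=0$ by Theorem 2. □

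Up to equivalence, the MZ systems depend on at most $N-n$ parameters, since blockwise dilations and rotations do not change them. The family in b) has $N\sum_i\binom{k_i-1}{2}$ parameters.

### 5.3. Sharpness of the short-step bound

Call a pair $\gamma,\sigma\in(0,1)$ *admissible* for $B$ if, for all data $(A,b,c)$ and every point of $\mathcal N(\gamma)$, system (2) has a unique solution and $Z(1)\in\mathcal N(\gamma)$. If $\rho(B)>0$, Theorems 1 and 3 give an admissible pair with $1-\sigma=\rho(B)/(88\sqrt\vartheta)$.

**Theorem 7.** *Let $F$ be the standard barrier of a homogeneous cone of rank $r\ge2$, and let $(\gamma,\sigma)$ be admissible for a bilinear system $B$. Then*
$$
\rho(B)\ge\gamma,\qquad\sigma>1/6,\qquad1-\sigma\le1000\,\rho(B)/\sqrt r.
$$
*Consequently, the short-step algorithm with these parameters needs at least $\sqrt r\,\log\varepsilon^{-1}/(6000\,\rho(B))$ iterations.*

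*Proof.* Any $x\in\mathcal K^0$, $s$ and $A$ satisfy the linear equations for the data $b=Ax$, $c=s$. Hence $\rho(B)\ge\gamma$. By Lemma 2, whenever $\|\xi\|_x\le\gamma$, every solution of (9) with $(u,v)_x=0$ is the Newton direction for some data. We take $\nu=1$ and put $\eta=1-\sigma$ and $\ell=\eta\sqrt r$.

First let $x=I$ and $\xi=0$. Let $E\in\mathcal Z$ have first diagonal block $I$ and all other blocks zero. The vectors

$$
u=-\tfrac\eta2(I+\sqrt rE),\qquad v=-\tfrac\eta2(I-\sqrt rE)
$$

are orthogonal and solve (9). The new point $x(1)$ is diagonal. Let $h$ be $E$ multiplied by the first diagonal entry of $x(1)$. Then

$$
\|h\|_{x(1)}=1,\qquad h^TF'(x(1))=-1,\qquad h^Ts(1)=(h,I+v)_I=\sigma-\tfrac14\eta^2(r-1).
$$

Admissibility gives $\eta^2(r-1)\le4\sigma\gamma$. It follows that $\sigma>1/6$ and

$$
\ell^2\le8\gamma. \tag{15}
$$

We must show $\ell\le1000\,\rho(B)$. This is clear if $\ell\le10\gamma$, so assume $\ell>10\gamma$. Then $\ell<4/5$ by (15).

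Fix any $x\in\mathcal K^0$ and any $\xi$ with $\|\xi\|_x=\gamma/2$. Put $\hat x=x/\sqrt r$, and let $w$ satisfy $\|w\|_x=1$ and $(w,\hat x)_x=1/5$. Define

$$
t=\frac{(w,\xi+\eta x)_x}{1+(w,R_\xi w)_x},\qquad u=-tw,
$$

and determine $v$ from (9). Then $(u,v)_x=0$. The numerator of $t$ lies in $[3\ell/20,\ell/4]$, and by (11) the denominator lies in $[1/2,3/2]$. Hence $\ell/10\le t\le\ell/2<2/5$.

By (7) and (9),

$$
s(1)+\sigma F'(x+u)=\sigma\big[F'(x+u)-F'(x)-F''(x)u\big]-F''(x)(\eta u+R_\xi u).
$$

The left side has $\|\cdot\|_{x+u}^*$-norm at most $\gamma$. Proposition 1(c) and (15) now yield

$$
t\,\|R_\xi w\|_x\le\frac{\gamma+t^2}{1-t}+\eta t\le5\gamma+4\gamma.
$$

Thus $\|R_\xi w\|_x\le180\|\xi\|_x/\ell$.

Apply this to $w=(\hat x\pm\sqrt{24}\,p)/5$, where $p$ is any unit vector orthogonal to $\hat x$ for $(\cdot,\cdot)_x$. Taking the sum and the difference bounds $R_\xi\hat x$ and $R_\xi p$, and gives

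$$
\|R_\xi\|_x\le180\Big(25+\frac{25}{24}\Big)^{1/2}\frac{\|\xi\|_x}{\ell}\le\frac{1000\,\|\xi\|_x}{\ell}.
$$

By linearity this holds for all $\xi$, so $\tau(B)\le1000/\ell$. Theorem 1 gives $\rho(B)\ge\ell/1000$.

Finally, $\nu_k=\sigma^k\nu_0$ and $\log\sigma^{-1}\le\eta/\sigma\le6\eta$, which proves the last assertion. □
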